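# How Long Can a Highly Persistent Predictor Stay Hidden?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to detect predictability when a highly persistent predictor is not observed. Under Gaussian innovations there is a slope at which returns are predictable and yet i.i.d. We determine what happens under a general smooth innovation density. The density has an order $k$, defined by conditional Hermite moments, and at that slope the required sample size is of exact order $(1-\gamma)^{-k}$, where $\gamma$ is the predictor's root. Every positive integer $k$ occurs. An order above one is possible if and only if $\rho^2J<1$, where $\rho$ is the innovation correlation and $J$ the standardized Fisher information of the return innovation. We derive power envelopes at the critical sample sizes. One finite-sample valid test attains all the rates, up to an iterated logarithm, without knowledge of the density or the root.

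## 1 Introduction

Optimal tests for predictability with a nearly integrated predictor were first developed under Gaussianity; see Jansson and Moreira (2006). Werker and Zhou (2020), henceforth WZ, treat the joint density of the two i.i.d. innovations as unknown. They show that a non-Gaussian density raises the power envelope and that ranks can exploit this. In both papers the predictor is observed.

We ask what remains of the WZ experiment when the predictor is removed from the data. For Gaussian innovations, possibly nothing remains. The correlation between the innovations can cancel the autocorrelation that the predictor induces, so that returns are white noise (Campbell, 1991; Pástor and Stambaugh, 2009). One might expect any departure from Gaussianity to expose such a predictor at the usual rate. We find instead an infinite hierarchy of detection times.

We make two contributions. First, under the WZ assumptions and local-to-unity asymptotics, we derive the limit experiment of the ranks of returns. A predictor leaves no trace in it only if the regression of its innovation on the return innovation is proportional to the return's *location score*. This requires $\rho^2J<1$.

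Second, we follow these hidden predictors into longer samples. The score condition is the first in a sequence of conditional moment identities. If the $k$th is the first to fail, no test has power when $T(1-\gamma)^k\to0$, and an explicit test is consistent when $T(1-\gamma)^k\to\infty$. On the boundary we obtain the power envelope in closed form. The proofs run the model backwards in time. The returns that follow date $t$ reveal a fraction $\rho^2J$ of the variance of the hidden predictor at date $t$. The problem therefore reduces to the dependence between one return and the contemporaneous predictor.

The closest earlier work concerns all-pass models, which are uncorrelated but dependent under non-Gaussianity (Breidt, Davis and Trindade, 2001). Lanne, Meitz and Saikkonen (2013) use them to test for return predictability. These models have one shock and a fixed root. The hierarchy found here comes from two dependent shocks and a root near unity. Mitchell, Robertson and Wright (2019) bound the predictive $R^2$ by univariate second moments. Nyblom (1989) and Elliott and Müller (2006) derive optimal tests against persistent parameter variation, but do not study this cancellation. Abraham, Gassiat and Naulet (2023) obtain sharp sample sizes near independence for two-state hidden Markov models with a fixed spectral gap. Integer exponents set by moment conditions also appear in multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020) and single-index models (Damian et al., 2024). We know of no earlier detection boundary for the present problem.

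Section 2 sets out the model. Section 3 treats local-to-unity samples and Section 4 longer ones. Section 5 evaluates the results for Student returns, and Section 6 concludes. The appendices contain the proofs.

## 2 Model

Consider
$$y_t=\mu+\beta x_{t-1}+u_t,\qquad x_t=\gamma x_{t-1}+v_t,\tag{1}$$
where the pairs $(u_t,v_t)$, $t\ge1$, are i.i.d. with density $f$ and independent of $x_0$. Only the returns $y_1,\dots,y_T$ are observed. Location and scale play no role in our arguments, so we set $\mu=0$ and standardize the innovations. The following is then the assumption of WZ.

**Assumption 1.** The density $f$ is strictly positive and absolutely continuous, with finite Fisher information for location. It has mean zero, unit variances and correlation $\rho\in(-1,1)$.

Let $g$ be the density of $u_t$, and put
$$\ell=-g'/g,\qquad J=E\,\ell(u)^2,\qquad m(u)=E[v\mid u].$$
Then $E[u\ell(u)]=1$ and $E[u\,m(u)]=\rho$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

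The null hypothesis is
$$H_0:\ y_1,\dots,y_T\text{ are i.i.d.}$$
A test has level $\alpha\in(0,1)$ if its rejection probability is at most $\alpha$ under every i.i.d. law, at the given $T$. Our negative results use only laws of the form (1) with $\beta=0$. They therefore also hold for the smaller null hypothesis of WZ.

*Remark 2.1 (Gaussian $f$).* If $x_t$ is stationary, then for $j\ge1$
$$\operatorname{Cov}(y_t,y_{t+j})=\beta\gamma^{j-1}\Big(\rho+\frac{\beta\gamma}{1-\gamma^2}\Big).$$
Returns are thus uncorrelated on the *white-noise curve*
$$\beta=-\rho(1-\gamma^2)/\gamma.\tag{2}$$
For Gaussian $f$ they are i.i.d. on this curve.

## 3 Eliminating the predictor under local-to-unity asymptotics

Let $\beta=b/T$ and $\gamma=1+c/T$ with $c\le0$, and suppose $T^{-1/2}x_0\Rightarrow N(0,V_0)$. WZ take $V_0=0$, while a stationary start gives $V_0=-1/(2c)$.

### 3.1 A structural representation of the rank experiment

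Define
$$\lambda_1=E[m\ell]/\sqrt J,\qquad \lambda_2=(Em^2-\lambda_1^2)^{1/2},\qquad \lambda_3=(1-Em^2)^{1/2}.$$
Let $Z_1,Z_2,Z_3$ be independent standard Brownian motions, independent of $X(0)\sim N(0,V_0)$. On $[0,1]$, let
$$dX=cX\,ds+\sum_{i=1}^3\lambda_i\,dZ_i,\qquad dY_1=b\sqrt J\,X\,ds+dZ_1,\qquad dY_2=dZ_2.\tag{3}$$
Put $Y=(Y_1,Y_2)$ and $B(s)=Y(s)-sY(1)$. Let $\Pi(b,c)$ be the power of the level-$\alpha$ Neyman–Pearson test of $b=0$ based on $B$.

**Theorem 3.1.** *Let Assumption 1 hold. Under $\beta=0$, the likelihood ratio of the returns converges in law to that of $Y$, and the likelihood ratio of their ranks converges in law to that of $B$. The power of the most powerful level-$\alpha$ rank test converges to $\Pi(b,c)$.*

The bridge $B$ is the part of the WZ maximal invariant that matters once the predictor is removed. Although the observed series is univariate, two scores are needed in general, namely $\ell$ and $m$.

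### 3.2 When the predictor leaves no trace

**Corollary 3.1.** *Let $b\ne0$. Then $\Pi(b,c)>\alpha$ unless*
$$c<0,\qquad V_0=-\frac1{2c},\qquad b=2\rho c,\qquad m=\rho\,\ell\ \text{ a.e.}\tag{4}$$
*Under (4), no level-$\alpha$ test has limiting power above $\alpha$. Condition (4) implies $\rho^2J<1$.*

The equation $b=2\rho c$ is the limit of (2). The last condition in (4) says that the predictor is, in conditional mean, score driven in the sense of Creal, Koopman and Lucas (2013).

*Remark 3.1 (Gaussian $f$).* Here $\ell(u)=u$ and $m(u)=\rho u$, so the last condition is automatic. If $m$ is linear and $\rho\ne0$, it holds only for Gaussian $g$.

## 4 Detecting a hidden predictor in longer samples

From now on $x_t$ is stationary, $f$ is fixed and $\gamma\uparrow1$. Write
$$\delta=\sqrt{1-\gamma^2},\qquad \beta=\theta\delta^2/\gamma,$$
where $\theta$ stays in a compact subset of $\mathbb R\setminus\{0\}$. The curve (2) is $\theta=-\rho$. With the predictor observed, the least squares $t$-statistic has noncentrality about $\theta\delta\sqrt T$, so it needs $T$ of order $(1-\gamma)^{-1}$.

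Throughout this section we impose Assumption 1 and the following condition, which allows $u_t$ to be heavy tailed.

**Assumption 2.** The density $f$ is infinitely differentiable in $u$. The variables $v$ and $(\partial_u^jf/f)(u,v)$, $j\ge1$, have finite moments of all orders.

### 4.1 The order of an innovation density

Let $H_j$ be the Hermite polynomials, with $H_1(v)=v$ and $H_2(v)=v^2-1$. Put $h_j=EH_j(v)$, so that $h_1=h_2=0$. Define
$$d_j(u)=E[H_j(v)\mid u]-(-\rho)^j\frac{g^{(j)}(u)}{g(u)}-\frac{2\rho\,h_{j+1}}{j+1}\,\ell(u).\tag{5}$$

**Definition 1.** The *order* $k$ of $f$ is the smallest $j\ge1$ for which $d_j$ is not a.e. zero. If there is none, $k=\infty$.

The first two terms of (5) cancel when $u$ is $\rho v$ plus independent noise and $v$ is Gaussian. This is the higher-order form of Tweedie's formula (see Efron, 2011). The third term corrects for the non-Gaussianity of the stationary law of $x_t$. We have $d_1=m-\rho\ell$, and if $d_1=0$ then
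$$d_2(u)=\operatorname{Var}(v\mid u)-1+\rho^2\ell'(u)-\tfrac23\rho h_3\ell(u).\tag{6}$$

**Proposition 4.1.**

*(i) For each $\rho$, every finite order occurs, even with Gaussian marginals.*

*(ii) The order is infinite if and only if $v$ is Gaussian and independent of $u-\rho v$. Returns are then exactly i.i.d. on the curve (2).*

*(iii) Let $g$ be a standardized, positive, smooth density such that each $g^{(j)}/g$ has all moments. Some $f$ with marginal $g$ and correlation $\rho$ has order at least two if and only if $\rho^2J<1$.*

### 4.2 The detection boundary

For a horizon $n\le T/4$, put $T'=T-2n$ and
$$S_t=\frac1{\sqrt{2n}}\sum_{j=1}^n\big(\arctan y_{t+j}-\arctan y_{t+n+j}\big),$$
$$U_n(s,w)=\frac1{\sqrt{T'}}\sum_{t=1}^{T'}\Big(e^{isy_t}-\frac1{T'}\sum_{j=1}^{T'}e^{isy_j}\Big)e^{iwS_t},$$
$$K_n=\iint|U_n(s,w)|^2\phi(s)\phi(w)\,ds\,dw.$$
This is the Gaussian-kernel dependence statistic of Gretton et al. (2005), applied to one return and a long-horizon contrast of later returns. We use it in two ways.

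- The *fixed-horizon test* rejects if $K_n\ge32\log(4/\alpha)$.
- The *combined test* rejects if $K_{2^j}\ge32\log(8j^2/\alpha)$ for some $j\ge1$ with $2^j\le T/4$.

For finite $k$, set
$$\Delta=\delta|\theta+\rho|+\delta^k.$$

**Theorem 4.1.** *Both tests have level $\alpha$ for every $T$. If $f$ has finite order $k$, the following hold.*

*(i) If $T\Delta^2\to0$, the total variation distance between the law of $(y_1,\dots,y_T)$ and the product of its marginals tends to zero. No level-$\alpha$ test then has limiting power above $\alpha$.*

*(ii) If $T\Delta^2\to\infty$, the fixed-horizon test with $n\asymp(1-\gamma)^{-1}$ has power tending to one.*

*(iii) If $T\Delta^2/\log\log(1/\delta)\to\infty$, the combined test has power tending to one.*

For fixed $\theta\neq-\rho$, or for $k=1$, losing the predictor costs nothing in rate. On the white-noise curve, the required sample size is of order $(1-\gamma)^{-k}$.

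### 4.3 The power envelope on the boundary

Section 3 covers the boundary for $k=1$. For higher orders the envelope is that of a Gaussian shift. Define
$$A_k=\frac1{k!}\Big(d_k-h_k-2\rho^2h_k\frac{g''}g\Big),\qquad A_{k-2}=\frac{(k-1)\rho^2h_k}{k!}\,\frac{g''}g,$$
$$A(y,z)=A_k(y)H_k(z)+A_{k-2}(y)H_{k-2}(z).\tag{7}$$
Terms with index $k-2$ are omitted when $h_k=0$, which is always the case for $k\le2$.

**Theorem 4.2.** *Let $2\le k<\infty$, $\theta=-\rho\ne0$ and $T(1-\gamma^2)^k\to\tau\in(0,\infty)$. The maximal power of level-$\alpha$ tests of $H_0$ converges to*
$$\Phi\big(\Phi^{-1}(\alpha)+\sqrt{\tau\mathcal I}\big),\qquad \mathcal I=\sum_{j\in\{k-2,k\}}j!\,(\rho^2J)^j\,E A_j(u)^2>0.$$

In particular, $\mathcal I=(\rho^2J)^kE\,d_k(u)^2/k!$ whenever $h_k=0$.

## 5 An illustration with Student returns

For the standardized $t_\nu$ density,
$$J=\frac{\nu(\nu+1)}{(\nu-2)(\nu+3)},\qquad \max_u\ell'(u)=\ell'(0)=\frac{\nu+1}{\nu-2}.$$
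By (6), order three or more is impossible if $\rho^2\ell'(0)>1$, since the conditional variance would be negative near zero. It is possible if $\rho^2\ell'(0)<1$: take $v\mid u\sim N(\rho\ell(u),1-\rho^2\ell'(u))$, for which $h_3=0$ by symmetry. The thresholds for $|\rho|$ are as follows.

| $\nu$ | 3 | 5 | 7 | 10 |
|---|---|---|---|---|
| Order $\ge2$ possible below | 0.707 | 0.894 | 0.945 | 0.972 |
| Order $\ge3$ possible below | 0.500 | 0.707 | 0.791 | 0.853 |

WZ simulate $t_3$ returns with $\rho=-0.9$ and $\rho=-0.5$. At $\rho=-0.9$, no joint density hides the predictor from the ranks.

At $\rho=-0.5$, take $v=\rho\ell(u)+(1-\rho^2J)^{1/2}N$ with $N$ an independent standard normal. Then $d_2=\rho^2(\ell'-J)$ and $\operatorname{Var}\ell'(u)=5/2$, so $k=2$ and $\mathcal I=5/256$. For $\gamma=0.99$, Theorem 4.2 puts the sample size for 50% power at the 5% level near 350,000. The corresponding figure for least squares with the predictor observed is about 540. Both are asymptotic approximations; we have not run simulations.

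## 6 Conclusion

Non-Gaussianity can replace the predictor as a source of evidence for predictability. When $\rho^2J\ge1$, it does so at the usual rate for every joint density. Otherwise the rate on the white-noise curve is set by the first conditional moment identity that fails.

Our power results are pointwise in $f$, and the tests that attain the envelopes are tailored to the alternative. The combined test needs no such knowledge, but its critical values are conservative. We have not shown that its iterated logarithm is necessary.

## Appendix A Auxiliaries

We work in the setting of Section 4 with $k<\infty$. Put $z_t=\delta x_t$, so that
$$y_t=u_t+\theta\delta z_{t-1}/\gamma,\qquad z_t=\gamma z_{t-1}+\delta v_t.$$
Let $q$ be the density of $(y_t,z_t)$. Its marginals are $g_\delta$ and $\pi_\delta$, and $r(y,z)=g_\delta(y)\pi_\delta(z)$. All are positive. We abbreviate $g(y)\phi(z)$ to $g\phi$. Given $z_t$, the variables dated $t$ or earlier are independent of those dated later.

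**Lemma A.1.** *There are polynomials $P_0=1,P_1,\dots$ such that, for every $N$, the remainder $R_N=\pi_\delta-\phi\sum_{j<N}\delta^jP_j$ satisfies $\|R_N\|_1=O(\delta^N)$.*

*Proof.* This is the classical Edgeworth argument. Let $\chi$ be the characteristic function of $v$. Finite Fisher information gives $|\chi(w)|\le C/|w|$. Since also $|\chi|<1$ off zero and $\operatorname{Var}v=1$, we have $|\chi(w)|^2\le(1+c_0w^2)^{-1}$ for some $c_0>0$.

Split $z_t=\delta\sum_j\gamma^jv_{t-j}$ into three independent parts according to $j$ modulo 3. Each part has variance at most one and at least $n\asymp\delta^{-2}$ terms with $\gamma^j\ge1/2$. Two differentiations leave one of the three characteristic functions untouched, so
$$|\hat\pi_\delta|+|\hat\pi_\delta'|+|\hat\pi_\delta''|\le C(1+c_1w^2/n)^{-n/2}.$$
The right side is bounded in $L_1$. It is smaller than any power of $\delta$ for $|w|\ge\log(1/\delta)$.

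For smaller $|w|$, expand $\log\chi$. If $\kappa_j$ are the cumulants of $v$, those of $z_t$ are $\kappa_j\delta^j/(1-\gamma^j)$. Moreover
$$\delta^2/(1-\gamma^j)=2/j+O(\delta^2)\tag{8}$$
is analytic in $\delta$. This yields polynomials $P_j$ with $\|\hat R_N\|_\infty=O(\delta^N)$ for every $N$. Now apply
$$\|R\|_1^2\le C\big(\|\hat R\|_2^2+\|\hat R'\|_2^2\big)\le C\|\hat R\|_\infty\big(\|\hat R\|_1+\|\hat R''\|_1\big)$$
to $R=R_{2N}$, and note that $\|R_N-R_{2N}\|_1=O(\delta^N)$. ∎

Passing to subsequences, we may assume that $\theta$ converges and that $(\delta(\theta+\rho),\delta^k)/\Delta\to(\iota_1,\iota_2)$, where $|\iota_1|+\iota_2=1$. With $A$ as in (7), put
$$A_*(y,z)=\iota_1\ell(y)z+\iota_2A(y,z).$$

**Lemma A.2.** *We have $A_*\ne0$ and $\|r-g\phi\|_1\to0$. Moreover*
$$q=r(1+\Delta D)+e,\qquad \|e\|_1=o(\Delta^2),\qquad \iint D^4r=O(1),\tag{9}$$
*and, for every bounded $A^\circ$,*
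$$\|D-A^\circ\|_{L_2(r)}\to\|A_*-A^\circ\|_{L_2(g\phi)}.\tag{10}$$

*Proof. Step 1: expansions to all orders.* A change of variables gives
$$q(y,z)=\frac1\gamma\int f\Big(y-\frac{\theta\delta}{\gamma^2}(z-\delta v),v\Big)\,\pi_\delta\Big(\frac{z-\delta v}\gamma\Big)\,dv.\tag{11}$$
Replacing $\pi_\delta$ by its expansion changes $q$ by $O(\delta^N)$ in $L_1$. After this replacement, every $\delta$-derivative of the integrand is bounded in $L_1(\mathbb R^3)$. To see this, change variables back and use Assumption 2. Taylor's theorem then expands $q$, and hence also $g_\delta$ and $r$:
$$q=g\phi\,(1+a_q)+e_q,\qquad r=g\phi\,(1+a_r)+e_r,\qquad \|e_q\|_1+\|e_r\|_1=O(\delta^N).$$
Here $a_q$ and $a_r$ are polynomials in $(\delta,\theta)$ that vanish at $\delta=0$. Their coefficients are finite sums of terms $E[v^j\partial_u^if/f\mid u=y]$ times a polynomial in $z$. These lie in every $L_p(g\phi)$, $p<\infty$.

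*Step 2: the leading term.* We identify the coefficients by their Fourier transforms. For purely imaginary $s,w$, put $\hat g=Ee^{su}$, $M(w)=Ee^{wz_t}$ and $\sigma=\theta\delta s/\gamma$. Then
$$\hat q=E[e^{su+\delta wv}]\,M(\gamma w+\sigma),\qquad \hat r=\hat g\,M(\sigma)M(w).$$
The transforms of $\ell g$, $g''$ and $H_j\phi$ are $s\hat g$, $s^2\hat g$ and $w^je^{w^2/2}$. Hence the coefficient of $\delta$ in $a_q-a_r$ is $(m+\theta\ell)(y)z$.

Now take $\theta=-\rho$. All series below are asymptotic series in $\delta$. Write
$$M(w)=e^{w^2/2+\Lambda(w)},\qquad \Lambda(w)=\sum_{j\ge3}\frac{\kappa_j\delta^j}{1-\gamma^j}\frac{w^j}{j!}.$$
Put $\hat d_j=E[d_j(u)e^{su}]$ and $E_j=\hat d_j+2\rho h_{j+1}s\hat g/(j+1)$. The Hermite generating function and (5) give
$$Ee^{su+\delta wv}=e^{\delta^2w^2/2}\Big(e^{\rho\delta sw}\hat g+\sum_{j\ge1}\frac{(\delta w)^j}{j!}E_j\Big).\tag{12}$$
With $\Xi=\Lambda(w)+\Lambda(\sigma)-\Lambda(\gamma w+\sigma)$, it follows that
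$$\hat q-\hat r=e^{w^2/2}\big(1+O(\delta)\big)\Big\{e^{-\rho\delta sw}\sum_{j\ge1}\frac{(\delta w)^j}{j!}E_j-\hat g\,(e^\Xi-1)\Big\}.\tag{13}$$

Since $Ed_j(u)=h_j$, we have $h_j=0$ for $j<k$. Therefore $\kappa_j=h_j$ for $3\le j\le k+1$. By (8) and the binomial theorem,
$$\Xi=\frac{2\rho h_k}{k!}\delta^{k-1}sw^{k-1}+\frac{\delta^k}{k!}\Big(h_kw^k+\frac{2\rho h_{k+1}}{k+1}sw^k-(k-1)\rho^2h_ks^2w^{k-2}\Big)+O(\delta^{k+1}).$$
Also $\Xi^2=O(\delta^{k+1})$, because the first term vanishes unless $k\ge3$. Next, $E_j=0$ for $j<k-1$, so the first term in braces in (13) equals
$$\frac{2\rho h_k}{k!}\delta^{k-1}sw^{k-1}\hat g+\frac{\delta^kw^k}{k!}\big(E_k-2\rho^2h_ks^2\hat g\big)+O(\delta^{k+1}).$$
The terms of order $\delta^{k-1}$ cancel. The expression in braces is thus
$$\frac{\delta^k}{k!}\Big(w^k\big(\hat d_k-h_k\hat g-2\rho^2h_ks^2\hat g\big)+(k-1)\rho^2h_ks^2\hat g\,w^{k-2}\Big)+O(\delta^{k+1}).$$
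After multiplication by $e^{w^2/2}$, its leading term is the transform of $\delta^kA\,g\phi$. Since all coefficients are polynomials in $\theta$, we obtain for general $\theta$ and $N>k$ that
$$a_q-a_r=\delta(\theta+\rho)\ell(y)z+\delta^kA+O(\delta\Delta)\quad\text{in every }L_p(g\phi).\tag{14}$$

*Step 3: $A_*\ne0$.* We show that $A$ and $\ell(y)z$ are linearly independent. If $h_k=0$, then $A=d_kH_k/k!\neq0$. For $k\ge2$ the Hermite degrees differ. For $k=1$ we have $E[ud_1]=0$, whereas $E[u\ell]=1$. If $h_k\ne0$, then $k\ge3$, and there are two cases. For $\rho\ne0$, the coefficient $A_{k-2}$ is a nonzero multiple of $g''/g$, which is orthogonal to $u$ and so is not a multiple of $\ell$.

For $\rho=0$ independence is not needed. Then $|\theta+\rho|$ is bounded away from zero, so $\iota_2=0$ and $A_*=\pm\ell(y)z$.

*Step 4: the representation.* Take $N=4k+2$. Let $G$ be the set where $|a_q|\le\frac12$, $|a_r|\le\frac12$ and $|e_r|\le g\phi/4$. By Markov's inequality, its complement has $g\phi$-measure $O(\delta^N)$. Define
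$$D=\frac{a_q-a_r}{\Delta(1+a_r)}\,1_G.$$
On $G$ we have $|e|\le|e_q|+3|e_r|$ and $r\le2g\phi$. Off $G$, Cauchy–Schwarz gives $\int_{G^c}|q-r|=O(\delta^{N/2})=o(\Delta^2)$. Together with (14), this proves (9) and shows that $D\to A_*$ in $g\phi$-measure. The fourth-moment bound and $\|r-g\phi\|_1\to0$ then give (10). ∎

Let $\mathcal F_t$ be any sub-$\sigma$-field of $\sigma(z_j,y_{j+1}:j\ge t)$. The conditional density of $y_t$ given $\mathcal F_t$ is $g_\delta p_t$, where
$$p_t(y)=E[(q/r)(y,z_t)\mid\mathcal F_t].$$
Put $\bar D_t(y)=E[D(y,z_t)\mid\mathcal F_t]$ and $\xi_t=p_t(y_t)^{-1/2}-1$. For random functions $h$ of $y$, write $\|h\|^2=E\int h^2g_\delta$.

**Lemma A.3.** *Uniformly in the choice of $\mathcal F_t$,*
$$\|\sqrt{p_t}-1-\tfrac12\Delta\bar D_t\|=o(\Delta),\qquad E\xi_t^2=O(\Delta^2),\qquad E[\xi_t\mid\mathcal F_t]=-\tfrac12E[\xi_t^2\mid\mathcal F_t].$$
*If $\mathcal F_{t-1}\supset\mathcal F_t\vee\sigma(y_t)$ and $n\Delta^2\to0$, then $\prod_{t=1}^np_t(y_t)\to1$ in probability.*

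*Proof.* By (9) and Jensen's inequality, $p_t=1+\Delta\bar D_t+\bar e_t$, where $E\int|\bar e_t|g_\delta=o(\Delta^2)$ and $E\int\bar D_t^4g_\delta=O(1)$. The first claim follows from
$$|\sqrt{1+a+e}-1-a/2|\le a^2+\sqrt{|e|},$$
valid whenever $1+a+e\ge0$. The second follows from $E\xi_t^2=\|\sqrt{p_t}-1\|^2$, and the third from $E[(1+\xi_t)^2\mid\mathcal F_t]=1$.

For the last claim, the variables $\xi_t-E[\xi_t\mid\mathcal F_t]$ are reverse martingale differences. Hence $\sum\xi_t$ and $\sum\xi_t^2$ both tend to zero in $L_1$. ∎

**Lemma A.4.** *Let $\psi$ be bounded with two bounded derivatives. For $n=O(\delta^{-2})$ and weights $|\omega_j|\le C\delta$, put*
$$S_t=\sum_{j=1}^n\omega_j\big(\psi(y_{t+j})-E\psi(y_t)\big).$$
*Every subsequence has a further subsequence along which the following hold.*

*(i) $(z_t,S_t)$ converges in law to a centered Gaussian pair $(z,S)$ with $\operatorname{Var}z=1$ and $\operatorname{Cov}(z,S)=\lim\theta\,E\psi'(u)\,\delta\sum_j\omega_j\gamma^j$.*

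*(ii) If $T\delta^2\to\infty$, then $T^{-1}\sum_{t\le T}F(z_t,S_t)\to EF(z,S)$ in probability for bounded Lipschitz $F$.*

*(iii) If $\theta=-\rho$ and $m=\rho\ell$, then $\operatorname{Var}S=\operatorname{Var}\psi(u)\lim\sum_j\omega_j^2$.*

*Proof.* Put $\tilde\psi_t=\psi(u_t)-E\psi(u)+\beta x_{t-1}E\psi'(u)$. In a Taylor expansion of $S_t$, the second-order terms contribute $O(n\delta^3)$ in $L_1$. The terms involving $\psi'(u_t)-E\psi'(u)$ form a martingale with variance $O(n\delta^4)$. Thus $S_t=\sum_j\omega_j\tilde\psi_{t+j}+O(\delta)$ in $L_1$.

This sum and $z_t$ are linear in the i.i.d. pairs $(\psi(u_j),v_j)$, with coefficients $O(\delta)$ and bounded variance. Lindeberg's theorem gives (i). Dropping the innovations dated before $t-K/\delta^2$ costs $O(e^{-K/2})$ in $L_2$ and leaves an $O(\delta^{-2})$-dependent sequence. Chebyshev's inequality and $K\to\infty$ give (ii). Finally, $\operatorname{Cov}(\tilde\psi_t,x_t)=E[\psi(m+\theta\ell)]$. In case (iii) this vanishes, so the $\tilde\psi_t$ are uncorrelated. ∎

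The last lemma bounds what future returns reveal about the predictor. Like the proof of Theorem 3.1, it uses the standard device of two conditionally independent replicas.

**Lemma A.5.** *Let $\theta=-\rho$, $k\ge2$ and $n=\lfloor L/\delta^2\rfloor$. Let $z_0,z_0'$ be conditionally independent draws from the law of $z_0$ given $(y_1,\dots,y_n,z_n)$. Then $(z_0,z_0')$ converges in law to a standard bivariate normal pair with correlation $e^{-L}+(1-e^{-L})\rho^2J$.*

*Proof.* In reverse time,
$$z_{t-1}=\gamma z_t-\delta\eta_t,\qquad \eta_t=(v_t-\delta z_t)/\gamma.$$
The true law $P$ draws $z_n$ from $\pi_\delta$. For $t=n,\dots,1$, it then draws $y_t$ given $z_t$, and $\eta_t$ given $(y_t,z_t)$. Define $\tilde P$ in the same way, except that $y_t$ is drawn from $g_\delta$ independently of everything drawn so far. Since $n\Delta^2\to0$, Lemma A.3 gives $d\tilde P/dP\to1$ in probability. So the two laws, and their replicated versions, merge in total variation. Under $\tilde P$, the replicas are two backward chains that share $z_n$ and the i.i.d. inputs $y_t$, and draw $\eta_t,\eta_t'$ independently.

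Let $\eta_t^\circ=\eta_t1\{|\eta_t|\le\delta^{-1/2}\}$ and $\mu_i(y,z)=E_P[(\eta_t^\circ)^i\mid y_t=y,z_t=z]$. Under $P$, the effect of truncation is smaller than any power of $\delta$. Insert a factor $v$ in (11), integrate over $y$ and expand as before. This gives
$$E_P[v_t\mid z_t=z]\,\pi_\delta(z)=\delta z\phi(z)+O(\delta^2)\quad\text{in }L_1,$$
and so $E_P|E_P[\eta_t\mid z_t]|=o(\delta)$. Since $\|q-r\|_1=O(\delta^2)$ and $|\mu_1|\le\delta^{-1/2}$,
$$\int\Big|\int\mu_1g_\delta\,dy\Big|\,\pi_\delta\,dz=o(\delta).\tag{15}$$

The density of $(y_t,z_t,v_t)$, which is the integrand in (11), converges to $f(y,v)\phi(z)$ in $L_1$. It does so also with weight $1+v^2$, as the law of $v_t$ is fixed. Hence $\mu_i\to E[v^i\mid u=y]$ in $g\phi$-measure for $i=1,2$. The functions $\mu_1^2\le\mu_2\le\delta^{-1}$ are uniformly integrable under $q$, and thus asymptotically so under $r$. Therefore, for every bounded function $m^\circ$ of $y$,
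$$\int\mu_2g_\delta\,dy\to1\ \text{ in }L_1(\pi_\delta),\qquad \iint(\mu_1-m^\circ)^2r\to E(m-m^\circ)^2.\tag{16}$$

By stationarity and Markov's inequality, (15) and (16) control the corresponding sums along the path under $P$. They therefore do so for each replica under $\tilde P$. Let $m^\circ$ approach $m$ and recall that $Em^2=\rho^2J$. The compensator of $\delta\sum_t\gamma^{t-1}(\eta_t^\circ,\eta_t'^\circ)$ then tends to zero, and its predictable covariation tends to
$$(1-e^{-L})\begin{pmatrix}1&\rho^2J\\\rho^2J&1\end{pmatrix}.$$
The increments are $O(\delta^{1/2})$. By the martingale central limit theorem, this sum is asymptotically normal and independent of $z_n$. The claim follows from $z_0=\gamma^nz_n-\delta\sum_t\gamma^{t-1}\eta_t$. ∎

## Appendix B Proofs

**Proof of Theorem 3.1.** We work under $\beta=0$. Put $e_1=\ell/\sqrt J$. Choose a centered $e_2$ of unit variance, orthogonal to $e_1$, such that $m=\lambda_1e_1+\lambda_2e_2$. Let
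$$Y_T(s)=T^{-1/2}\sum_{t\le sT}\big(e_1(u_t),e_2(u_t)\big).$$
The joint score $\ell_u=-\partial_uf/f$ satisfies $E[\ell_u\mid u]=\ell$ and $E[v\ell_u]=0$.

*Complete data.* Let $L_T$ be the likelihood ratio when the predictor is also observed. The regressor is predictable, with $\max_t|x_t|=O_P(\sqrt T)$. Differentiability in quadratic mean therefore gives
$$\log L_T=\frac bT\sum_tx_{t-1}\ell_u(u_t,v_t)-\frac{b^2E\ell_u^2}{2T^2}\sum_tx_{t-1}^2+o_P(1).$$
See Hallin, van den Akker and Werker (2015, Proposition 1), applied as in the proof of Proposition 3.1 of WZ. By the functional central limit theorem and convergence of stochastic integrals (Kurtz and Protter, 1991), $(Y_T,L_T)\Rightarrow(Y,L)$, where
$$L=\exp\Big(b\int X\,dW-\tfrac12b^2E\ell_u^2\int X^2ds\Big)$$
and $W$ is the limit of the partial sums of $\ell_u$.

As $X$ is Gaussian, Novikov's condition holds on short intervals. So $EL=1$, and $L_T$ is uniformly integrable. Under the measure with density $L$, the limiting partial-sum process of a function $h$ acquires the drift $bE[h\ell_u]X$. Taking $h=e_1,e_2,v$ gives (3).

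*Returns.* Draw a second copy of $(x_0,v_1,\dots,v_T)$, conditionally independent of the first given $y=(y_1,\dots,y_T)$. Let $L_T'$ be its likelihood ratio. The triples $(u_t,v_t,v_t')$ are i.i.d., so $(Y_T,L_T,L_T')\Rightarrow(Y,L,L')$. The residual pairs $(v-m,\ell_u-\ell)$ of the two copies are uncorrelated with each other and with $(e_1,e_2)$. Hence $L$ and $L'$ are conditionally i.i.d. given $Y$. For $K>0$ and a bounded Lipschitz function $F$ of finitely many coordinates,
$$\begin{aligned}E\big(E[L_T\wedge K\mid y]-F(Y_T)\big)^2&=E\big[(L_T\wedge K-F(Y_T))(L_T'\wedge K-F(Y_T))\big]\\&\to E\big(E[L\wedge K\mid Y]-F(Y)\big)^2.\end{aligned}$$
Given $\epsilon>0$, we may thus choose $K$ and then $F$ so that
$$\limsup E\big|E[L_T\mid y]-F(Y_T)\big|\le\epsilon,\qquad E\big|E[L\mid Y]-F(Y)\big|\le\epsilon.\tag{17}$$
It follows that $E[L_T\mid y]\Rightarrow E[L\mid Y]$.

*Ranks.* Let $R$ be the vector of ranks. Hájek's representation (van der Vaart, 1998, Theorem 13.5) gives $Y_T(s)-sY_T(1)=B_T(s)+o_P(1)$ for each $s$, with $B_T$ a function of $R$. The endpoint $Y_T(1)$ is a function of the order statistics, so it is independent of $R$. Hence $E[F(Y_T)\mid R]\Rightarrow E[F(Y)\mid B]$. By (17), $E[L_T\mid R]\Rightarrow E[L\mid B]$.

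The Neyman–Pearson power for a likelihood ratio $\mathcal L$ is $\min_{0\le a\le1/\alpha}\{a\alpha+E(\mathcal L-a)_+\}$. It converges by uniform integrability. ∎

**Proof of Corollary 3.1.** We have $\Pi=\alpha$ if and only if the centered Gaussian process $B$ has the covariance of a standard bridge. Put $\bar b=b\sqrt J$ and $V(s)=\operatorname{Var}X(s)$, so that $V'=2cV+1$. The covariance of $dY$ differs from that of white noise by the kernels
$$C_{11}(s,t)=\bar b\,e^{c|t-s|}\big(\bar bV(s\wedge t)+\lambda_1\big),\qquad C_{21}(s,t)=\bar b\lambda_2e^{c(t-s)}1\{s<t\},$$
and $C_{22}=0$. The bridge determines exactly the integrals of mean-zero functions against $dY$. So $\Pi=\alpha$ if and only if both kernels are a.e. sums of a function of $s$ and a function of $t$.

For $C_{21}$, rectangles with $t_1<s_1<t_2<s_2$ show that this forces $\lambda_2=0$. For $C_{11}$, put $\chi(s)=\bar be^{-cs}(\bar bV(s)+\lambda_1)$. The derivative $\partial_tC_{11}$ equals $ce^{ct}\chi(s)$ for $s<t$ and $e^{cs}\chi'(t)$ for $s>t$, and it must not depend on $s$. If $c=0$ this fails, since $\chi'=\bar b^2$. If $c<0$, it forces first $\chi'=0$ and then $\chi=0$.

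Thus $V\equiv-1/(2c)$ and $m=b\ell/(2c)$. Taking the covariance with $u$ gives $b=2\rho c$, which completes (4).

Conversely, under (4) both kernels vanish, so the likelihood ratio of the returns tends to one. Finally, $\rho^2J=Em^2<1$, because $v$ is not a function of $u$. ∎

**Proof of Proposition 4.1.** (ii) If all $d_j$ vanish, so do all $h_j$. Then $v$ has Gaussian moments and is Gaussian. The series in (12) converges, and gives
$$Ee^{su+wv}=e^{w^2/2+\rho sw}\hat g$$
for imaginary $s,w$. Replacing $w$ by $w-\rho s$ shows that this identity is equivalent to the stated independence, with $v$ Gaussian. Conversely, differentiating the identity in $w$ gives $d_j=0$ for all $j$. On the curve (2) it also gives $\hat q=\hat r$. So $y_t$ is independent of $z_t$, and hence of all later returns.

(i) Let $\psi$ be a smooth, compactly supported probability density. Add $\epsilon\psi''(u)\psi^{(k)}(v)$ to the Gaussian density with correlation $\rho$. For small $\epsilon>0$ both assumptions hold, and the marginals and the correlation are unchanged. Then $d_jg=\epsilon\psi''\int H_j\psi^{(k)}$, which is zero for $j<k$ and nonzero for $j=k$.

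(iii) Necessity follows from $Em^2<1$. For sufficiency, take $v=\rho\ell(u)+(1-\rho^2J)^{1/2}N$ with $N$ an independent standard normal. Then $v$, $\partial_vf/f$ and each $\partial_u^jf/f$ are polynomials in $N$ and the ratios $g^{(i)}/g$. Both assumptions hold, the correlation is $\rho$, and $d_1=0$. ∎

**Proof of Theorem 4.1.** *Level.* Put $a_t=e^{isy_t}-Ee^{isy_t}$, and
$$M_1=T'^{-1/2}\sum_t a_te^{iwS_t},\qquad M_2=T'^{-1/2}\sum_t a_t.$$
In $L_2(\phi\otimes\phi)$, the norm of $U_n$ is at most the sum of the norms of $M_1$ and $M_2$. Under $H_0$, both are sums of reverse martingale differences of norm at most $2/\sqrt{T'}$.

By Pinelis (1994, Theorem 3.5), a Hilbert-space martingale whose increments are bounded by constants $c_t$ has norm at least $x$ with probability at most $2\exp(-x^2/(2\sum c_t^2))$. Hence $P(K_n\ge x)\le4e^{-x/32}$. This gives the level of the fixed-horizon test. A union bound gives that of the combined test.

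*Part (i).* Apply Lemma A.3 with $\mathcal F_t=\sigma(y_{t+1},\dots,y_T)$. The product $\prod_tp_t(y_t)$ is the density of the returns with respect to $g_\delta^{\otimes T}$, and it tends to one in probability.

*Parts (ii) and (iii).* Since $\Delta\le C\delta$, we have $T\delta^2\to\infty$. Pass to a subsequence along which $n\delta^2\to L\in(0,\infty)$ and Lemma A.4 applies to $S_t$, with $\psi=\arctan$. The limiting covariance is
$$\varsigma=\operatorname{Cov}(z,S)=(\lim\theta)\,E\psi'(u)\,\sqrt{2/L}\,(1-e^{-L/2})^2\ne0.$$

Fix $s$ and $w$. The terms $(a_t-E[a_t\mid z_t])e^{iwS_t}$ are bounded reverse martingale differences. Their sum is $O_P(\sqrt T)=o_P(T\Delta)$. By (9),
$$E[a_t\mid z_t]=\Delta\int e^{isy}D(y,z_t)g_\delta(y)\,dy+o(\Delta)\quad\text{in }L_1.$$
Use (10) to approximate $D$ by a bounded Lipschitz function, and apply Lemma A.4(ii). This gives, in probability,
$$\frac1{T\Delta}\sum_ta_te^{iwS_t}\to e^{-w^2\operatorname{Var}(S\mid z)/2}\iint e^{isy+i\varsigma wz}A_*(y,z)\,g(y)\phi(z)\,dy\,dz.$$
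At $w=0$ the limit vanishes, since $\int A_*\phi\,dz=0$. So centering at the sample mean has no effect, and $U_n(s,w)/(\sqrt T\Delta)$ has the same limit.

This limit is continuous. It is not identically zero, because $\varsigma\ne0$ and $A_*\ne0$. Apply bounded convergence to $\min\{1,|U_n|^2/(T\Delta^2)\}$. For some $c_2>0$, we obtain $K_n\ge c_2T\Delta^2$ with probability tending to one. This proves (ii).

For (iii), take $2^j\asymp\delta^{-2}$. The corresponding critical value is $O(\log\log(1/\delta))$. ∎

**Proof of Theorem 4.2.** Here $\Delta=\delta^k$, $A_*=A$ and $T\delta^2\to\infty$. Lemma A.2 gives $\mathcal I>0$. Let $P$ be the law of the returns, $Q=g_\delta^{\otimes T}$ and $\mathcal F_t=\sigma(y_{t+1},\dots,y_T)$. We use the identity $E[H_j(z)\mid z']=\varrho^jH_j(z')$ for a standard normal pair with correlation $\varrho$.

*Step 1: an upper bound on the information.* Let $n=\lfloor L/\delta^2\rfloor$ and $t\le T-n$. Given $(y_{t+1},\dots,y_{t+n},z_{t+n})$, the variable $z_t$ is independent of the remaining later returns. Jensen's inequality therefore gives
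$$\|\bar D_t\|^2\le E\int D(y,z_0)D(y,z_0')g_\delta(y)\,dy,$$
with $(z_0,z_0')$ as in Lemma A.5. Approximate $D$ by a bounded continuous function using (10), apply that lemma, and let $L\to\infty$. As $n/T\to0$, this yields
$$\limsup\frac1T\sum_t\|\bar D_t\|^2\le\mathcal I.\tag{18}$$

*Step 2: an approximate score.* Apply Lemma A.4 with $\omega_j=\delta\gamma^j$, $n=\lfloor L/\delta^2\rfloor$ and $\psi\in C_c^\infty$. The squared correlation of $z$ and $S$ is
$$(1-e^{-L})\,\rho^2(E\psi\ell)^2/\operatorname{Var}\psi,$$
which can be made arbitrarily close to $\rho^2J$. So $\zeta^*(y,S)=E[A(y,z)\mid S]$, with $y\sim g$ independent of $S$, has second moment arbitrarily close to $\mathcal I$. It is a sum of at most two products of centered functions. Approximate it in $L_2$ by
$$\zeta(y,S)=\sum_i\Big(a_i(y)-\int a_ig\Big)G_i(S),$$
where $a_i\in C_c^\infty$ and $G_i$ is bounded and Lipschitz with $EG_i(S)=0$. Put $\sigma^2=E\zeta^2$.

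For $t\le T-n$, define $\zeta_t(y)$ by the same formula with $g_\delta$ and $S_t$ in place of $g$ and $S$. Set $\zeta_t=0$ for later $t$. By Lemma A.4 and (10), for $t\le T-n$,
$$\|\zeta_t\|^2\to\sigma^2,\qquad E\int\bar D_t\zeta_tg_\delta\to E[\zeta\zeta^*].$$
In view of (18), for any $\epsilon>0$ we can make these choices so that
$$|\sigma^2-\mathcal I|\le\epsilon,\qquad \limsup\frac1T\sum_t\|\bar D_t-\zeta_t\|^2\le\epsilon^2.\tag{19}$$

*Step 3: the likelihood ratio.* We have
$$E\big(\xi_t+\tfrac12\Delta\zeta_t(y_t)\big)^2=\big\|1-\sqrt{p_t}+\tfrac12\Delta\zeta_t\sqrt{p_t}\big\|^2.$$
By Lemma A.3, (19) and the boundedness of $\zeta_t$, the sum of these terms is asymptotically at most $\tau\epsilon^2/4$. By Lemma A.4(ii), the averages of $E[\zeta_t(y_t)^2\mid\mathcal F_t]$ and of $\zeta_t(y_t)^2$ tend to $\sigma^2$. The conditional means are bounded, and are $O(\Delta)$ in $L_1$. The martingale central limit theorem thus gives, under $P$,
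$$T^{-1/2}\sum_t\big(\zeta_t(y_t)-E[\zeta_t(y_t)\mid\mathcal F_t]\big)\Rightarrow N(0,\sigma^2).\tag{20}$$

Since $\epsilon$ is arbitrary, $\max_t|\xi_t|\to0$ in probability, and both $\sum\xi_t^2$ and $\sum E[\xi_t^2\mid\mathcal F_t]$ tend to $\tau\mathcal I/4$. Likewise $2\sum(\xi_t-E[\xi_t\mid\mathcal F_t])\Rightarrow N(0,\tau\mathcal I)$. Therefore, under $P$,
$$\log\frac{dQ}{dP}=2\sum_t\log(1+\xi_t)\Rightarrow N(-\tau\mathcal I/2,\ \tau\mathcal I).$$
So $P$ and $Q$ are mutually contiguous. As $Q$ belongs to $H_0$, the Neyman–Pearson lemma gives the stated upper bound on power.

*Step 4: attainment.* Put $U=T^{-1/2}\sum_t\zeta_t(y_t)$. Let $F_\delta$ be the distribution function of $g_\delta$, and $\hat F$ the empirical distribution function of the returns. Reject when
$$U>\sigma\Phi^{-1}(1-\alpha)\quad\text{and}\quad\|\hat F-F_\delta\|_\infty\le M/\sqrt T.$$

Consider any sequence of i.i.d. laws, with marginals $F_T$. By passing to subsequences, there are two cases. If $\sqrt T\|F_T-F_\delta\|_\infty\to\infty$, the second condition fails with probability tending to one.

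Otherwise, integrals of $C_c^\infty$ functions under $F_T$ and $F_\delta$ differ by $O(T^{-1/2})$. The mean of $S_t$ is then $O(1/(\delta\sqrt T))\to0$. By Lemma A.4(iii), $S_t$ has the same normal limit as under $P$. The sequence is $n$-dependent, so $T^{-1}\sum_tG_i(S_t)\to0$. Recentering the $a_i$ at their $F_T$-means therefore changes $U$ by $o_P(1)$. The reverse martingale central limit theorem then gives $U\Rightarrow N(0,\sigma^2)$.

The size $\alpha_T$ of the test thus satisfies $\limsup\alpha_T\le\alpha$. Multiplying the test by $\min(1,\alpha/\alpha_T)$ gives it level $\alpha$ without changing its limiting power.

Under $P$, we have $E[\zeta_t(y_t)\mid\mathcal F_t]=\Delta\int\zeta_t\bar D_tg_\delta+o(\Delta^2)$ in $L_1$. By (19) and (20), $U$ is the sum of a term converging in law to $N(\sqrt\tau\sigma^2,\sigma^2)$ and a term that is $O(\epsilon)$ in $L_1$. By contiguity to $Q$, the second rejection condition holds with limiting probability arbitrarily close to one when $M$ is large. Letting $M\to\infty$ and $\epsilon\to0$ shows that the maximal power converges to the upper bound. ∎
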